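# Minimax-Optimal Hybrid Regret Bounds for Parameter-Free Multi-Armed Bandits with Max-Norm Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito (2021) gave a parameter-free multi-armed bandit algorithm with logarithmic regret in stochastic environments and a *hybrid* bound against adaptive adversaries. If the losses lie within total squared distance $Q$ of a sequence with $\ell_1$ path length $V_1$, its regret is $\tilde O(\sqrt{K(Q+V_1)}+K)$. We determine what happens when $V_1$ is replaced by the max-norm path length $V$, which can be $K$ times smaller.

We prove two results. (i) A parameter-free algorithm has regret
$$\tilde O\big(\sqrt{K(Q+V)}+(K^4QV)^{1/5}+K\big)$$
against adaptive adversaries, and it retains both of Ito's bounds up to constant factors. The improvement is a factor of up to $\sqrt K$, ignoring logarithms. (ii) This rate, including its middle term, is minimax optimal up to logarithmic factors. The algorithm offsets the variance of its loss estimates by *deferred transfers*, which move probability from a worse arm to a better one over several rounds.

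**Keywords:** multi-armed bandit, best-of-both-worlds, path-length regret bound, adaptive adversary, minimax regret

## 1. Introduction

In each round $t\in[T]$ of the multi-armed bandit (MAB) problem, the environment fixes a loss vector $\ell^t\in[0,1]^K$. The player selects an arm $i^t\in[K]$ and sees only $\ell^t_{i^t}$. Performance is measured by
$$R^T=\max_{i^*\in[K]}\mathbf E\Big[\sum_{t=1}^T(\ell^t_{i^t}-\ell^t_{i^*})\Big].$$

The worst-case regret is $\Theta(\sqrt{KT})$, but many environments allow much less. Write $\Lambda=\log T$. Theorem 3 of Ito (2021) shows that one algorithm, now called LB-INF, satisfies
$$R^T=O\Big(\sum_{i\ne i^*}\sqrt{\Lambda\textstyle\sum_t\Pr[i^t=i]}+K\Lambda\Big),\tag{1}$$
$$R^T=O\Big(\sqrt{K\Lambda\,\mathbf E\big[\textstyle\sum_t(\ell^t_{i^t}-u^t_{i^t})^2+\sum_{t<T}\|u^t-u^{t+1}\|_1\big]}+K\Lambda\Big)\tag{2}$$
for every arm $i^*$ and every sequence $u=(u^t)$ in $[0,1]^K$. Bound (1) gives logarithmic regret in stochastic environments. Bound (2) treats the losses as a drifting sequence $u$ plus a perturbation, and it charges the perturbation only quadratically.

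Bound (2) pays separately for the drift of each arm. We study instead the following two quantities:

- Perturbation: $Q(u)=\sum_{t=1}^T\|\ell^t-u^t\|_\infty^2$.
- Max-norm drift: $V(u)=\sum_{t=1}^{T-1}\|u^t-u^{t+1}\|_\infty$.

Two results on max-norm drift are closest to ours. Bubeck et al. (2019) obtain regret $O(\sqrt{K\Lambda V(\ell)}+K\Lambda)$ when $V(\ell)$ is known. This charges perturbations linearly, as $V(\ell)$ can be of order $V(u)+\sqrt{TQ(u)}$. Zhang (2026a) bounds the regret in terms of $\sum_t\|\ell^t-\ell^{t+1}\|_\infty^2\le6Q(u)+3V(u)$, but only for oblivious adversaries. Neither result gives a max-norm version of (2) in its own setting.

**Table 1:** Regret when $Q(u)\le Q$ and $V(u)\le V$. Logarithmic factors and an additive $K$ are omitted.

| Reference | Adversary | Regret | $O(\log T)$ stochastic regret | Param. free? |
|---|---|---|---|---|
| Ito (2021); Ito et al. (2022) | Adaptive | $\sqrt{KQ}+K\sqrt V$ | Yes | Yes |
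| Bubeck et al. (2019) | Adaptive | $\sqrt{KV}+\sqrt K(TQ)^{1/4}$ | Not shown | No |
| Zhang (2026a) | Oblivious | $\sqrt{K(Q+V)}$ | Not shown | Yes |
| **Theorem 1** | Adaptive | $\sqrt{K(Q+V)}+(K^4QV)^{1/5}$ | Yes | Yes |
| **Theorem 3** (lower bound) | Adaptive | $\sqrt{K(Q+V)}+(K^4QV)^{1/5}$ | | |

### 1.1. Contributions of this work

Our main result strengthens Theorem 3 of Ito (2021).

**Theorem 1** *Algorithm 2, whose only inputs are $K$ and $T$, has the following guarantees against every adaptive adversary. Let $u$ be any sequence in $[0,1]^K$, possibly chosen in hindsight, and put $Q=\mathbf E[Q(u)]$ and $V=\mathbf E[V(u)]$.*

*(i) We have $R^T=O\big(H\log(e+K^2\Lambda/H)\big)$, where*
$$H=H(Q,V)=\sqrt{K\Lambda(Q+\Lambda V)}+\big((K\Lambda)^4QV\big)^{1/5}+K\Lambda .$$

*(ii) For every $\theta\in[2,T]$,*
$$R^T=O\Big(\sqrt{K\Lambda\,(Q+V\log_\theta T)}+\theta K^2\Lambda\Big).$$

*(iii) We have $R^T=O\big(\sqrt{K\Lambda\,\mathbf E[V(\ell)]}+K\Lambda\big)$.*

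*(iv) Bounds (1) and (2) hold.*

The logarithm multiplying $H$ in (i) is at most $\log(e+K)$. Part (ii), with $\theta=T^c$ for a fixed $c\in(0,1]$, has leading term $\sqrt{K\Lambda(Q+V)}$. Part (iii) recovers the tuned bound of Bubeck et al. (2019) without tuning.

For a comparison, take $Q=V\ge K^3$ and $T\ge K^2V$. Both earlier adaptive bounds in Table 1 are then at least $K\sqrt V$, while ours is $\tilde O(\sqrt{KV})$.

Part (iv) preserves logarithmic regret under the self-bounding constraint of Zimmert and Seldin (2021). This covers stochastic and corrupted stochastic environments with a unique best arm.

**Corollary 2** *Suppose $R^T\ge\sum_{i\ne i^*}\Delta_i\sum_t\Pr[i^t=i]-C$, where $\Delta_i\in(0,1]$ and $C\ge0$. Then Algorithm 2 has $R^T=O(D+\sqrt{CD})$, where $D=\sum_{i\ne i^*}\Lambda/\Delta_i$.*

Our second result shows that part (i) is tight up to logarithmic factors.

**Theorem 3** *Let $K\ge2$, $Q,V\ge0$ and $T\ge\max\{K,Q,KV\}$. For every algorithm there are an adaptive adversary and a random sequence $u$, with $Q(u)\le Q$ and $V(u)\le V$ almost surely, such that*
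$$R^T=\Omega\big(\sqrt{K(Q+V)}+(K^4QV)^{1/5}+K\big).$$

For $\kappa\in(0,1]$, $Q=V=K^{3-2\kappa}$ and $T=K^4$, the lower bound is $\Omega(K^{2-4\kappa/5})$, whereas $\sqrt{K(Q+V)}=O(K^{2-\kappa})$. The exponent $2$ in the additive term of (ii) is therefore optimal. In particular, (2) becomes false if one only replaces $\|\cdot\|_1$ by $\|\cdot\|_\infty$. Since the middle term is absent for oblivious adversaries (Zhang, 2026a), it is a cost of adaptivity.

**Remark 4** Algorithm 2 contains one large absolute constant, which we have not optimized. Section 5.3 shows how to add the first-order bound $O(\sqrt{KL^*}+K\Lambda)$, where $L^*=\min_i\mathbf E[\sum_t\ell^t_i]$.

Our starting point is an idea of Bubeck et al. (2019). They subtract the last observed loss from the loss estimates and pay for the resulting variance by shifting probability toward the last arm played. Their shift need not vanish when consecutive observations agree, so its cost is linear in the perturbation.

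We shift an amount proportional to the observed difference between two arms, from the worse arm to the better one. An arm with small probability cannot give up this amount at once. The transfer is therefore paid in installments, and its unpaid part is exposed to drift. To limit this exposure, we add a mean-zero vector, called *insurance*, that makes transfers from low-probability arms payable immediately. Insurance is in turn exposed to the perturbation. A threshold rule controls both exposures, and balancing them gives the term $(K^4QV)^{1/5}$.

### 1.2. Related work

Best-of-both-worlds bandits were introduced by Bubeck and Slivkins (2012), and Zimmert and Seldin (2021) obtained optimal orders in both regimes. Later work added variance-dependent stochastic bounds (Ito et al., 2022), multiple optimal arms for general regularizers (Jin et al., 2023), and sharper data-dependent bounds (Nguyen et al., 2025; Zhang, 2026b). Path-length bounds for MAB originate with Wei and Luo (2018), who used log-barrier mirror descent, as we do.

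We combine algorithms by cycling through them with a doubling budget. Bhaskara et al. (2020) use this device under full information, and de Rooij et al. (2014) and Banerjee et al. (2024) use related switching rules. Under bandit feedback it requires an observable upper bound on regret, which we build into our subroutine. Our lower bound uses the change-of-measure argument of Auer et al. (2002), with small Bernoulli means as in Gerchinovitz and Lattimore (2016).

## 2. Problem Setting

An *adaptive* adversary chooses $\ell^t$ from the past losses, the past actions and its own randomness. The player's random choices in round $t$ are made after $\ell^t$ is fixed. An *oblivious* adversary fixes all losses in advance.

For the upper bounds we assume $K\ge2$ and $T\ge\max\{K,3\}$. We write $\chi_i$ for the $i$-th unit vector, $z_+=\max\{z,0\}$, and $p(S)=\sum_{i\in S}p_i$.

## 3. Log-Barrier Mirror Descent and a Martingale Bound

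This section collects two standard tools. Their proofs are in Appendix A.

Let $D(\cdot,\cdot)$ be the Bregman divergence of $-\eta^{-1}\sum_i\log p_i$. Given a positive distribution $p$, a loss vector $\ell\in[0,1]^K$ and a baseline $c\in[0,1]$, draw $j\sim p$ and set
$$r=\ell_j-c,\qquad\hat\ell=\frac r{p_j}\chi_j,\qquad p^+=\arg\min_{q}\{\langle\hat\ell,q\rangle+D(q,p)\},\tag{3}$$
where $q$ ranges over positive distributions. Then $\mathbf E[\hat\ell]=\ell-c\mathbf 1$.

**Lemma 5** *Let $\eta\le1/16$. For every positive distribution $p^*$ and every arm $i$,*
$$\langle\hat\ell,p-p^*\rangle\le D(p^*,p)-D(p^*,p^+)+2\eta r^2,$$
$$|\log(p_i^+/p_i)|\le2\eta,\qquad\mathbf E|\log(p_i^+/p_i)|\le6\eta p_i .$$

In an inequality between running sums, $O^*(a)$ denotes a nonnegative random variable with expectation $O(a)$ that makes the inequality hold *at all times simultaneously*.

**Lemma 6** *Let $(X_t)$ be adapted to a filtration, and let $\mathbf E_t$ be expectation given the past.*

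*(a) If $\mathbf E_tX_t=0$, $|X_t|\le a$ and $0<\lambda\le1/a$, then $\sum X_t\le\lambda\sum\mathbf E_tX_t^2+O^*(1/\lambda)$.*

*(b) If $0\le X_t\le a$, then $\sum X_t\le2\sum\mathbf E_tX_t+O^*(a)$ and $\sum\mathbf E_tX_t\le2\sum X_t+O^*(a)$.*

## 4. Mirror Descent with Deferred Transfers

We construct a subroutine that receives a budget $\rho$ and may halt. Its expected regret is always $O(\rho)$, and it is unlikely to halt when $Q(u)$ and $V(u)$ are small. Throughout, $A\ge64$ is a sufficiently large absolute constant.

### 4.1. Algorithm description

A fair coin makes each round either a *learning round* or a *trading round*. *Step $k$* consists of the rounds after the $(k-1)$-th learning round, up to and including the $k$-th. In the $k$-th learning round the player draws $j_k\sim p^k$ and observes its loss $c_k$.

If $c_s>c_{s-1}$, *transfer $s$* moves probability from its *donor* $j_s$ to $j_{s-1}$. Its installment at step $k>s$ is $y_{s,k}$, which is zero unless the algorithm sets it otherwise. The transfer is *open* at step $k$ if $y_{s,k}>0$. Given the insurance vector $\zeta^{k-1}$ and a parameter $B>0$, define
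$$x^k=\zeta^{k-1}+\sum_{s<k}y_{s,k}(\chi_{j_{s-1}}-\chi_{j_s}),\qquad G_k=\sum_{s<k}g_sy_{s,k},\qquad S_k=\Big\{i:p^k_i\le\frac{G_k}B+\frac1{KT}\Big\}.\tag{4}$$
Here $g_1=0$ and $g_s=(c_s-c_{s-1})_+$ for $s\ge2$. Thus $G_k$ is what the current installments would earn if the losses had not changed. The arms in $S_k$ are *insured*. For $B=0$ we set $S_k=[K]$.

**Algorithm 1** Transfer$(\rho,B)$

**Require:** $\rho\ge A^2K\Lambda$ and $B\ge0$.

Set $\eta=K\Lambda/\rho$, $\alpha=A\eta$, $k=1$, $p^1=\mathbf 1/K$, $c_0=0$, $\zeta^0=0$ and $Z=0$. Repeat the following in each round, and halt once $Z>\rho$.

1. Compute (4) and toss a fair coin.
2. *Tails (trading round).* Play $i^t\sim p^k+x^k$ and add $\ell^t_{i^t}-c_{k-1}$ to $Z$.
3. *Heads (learning round).*
   - (a) Play $j_k\sim p^k$ and observe $c_k$. Put $r_k=c_k-c_{k-1}$ and $\pi_k=p^k_{j_k}$. Add $4\eta r_k^2-r_k$ to $Z$. Obtain $p^{k+1}$ from (3) with baseline $c_{k-1}$.
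   - (b) For each transfer $s<k$ with installments left after step $k$, cancel those installments if $j_k=j_s$ or $p^{k+1}_{j_s}/\pi_s\notin[1/2,2]$.
   - (c) If $g_k>0$, let $n_k=1$ when $j_k\in S_k$, and $n_k=\lceil4\alpha g_k/\pi_k\rceil$ otherwise. Set $y_{k,l}=\alpha g_k/n_k$ for $k<l\le k+n_k$.
   - (d) Set $\zeta^k=\alpha\sum_{i\in S_k}(\mathbf 1[j_k=i]-p^k_i)(\chi_i-p^k)$ and increase $k$ by one.

Note that $\eta\le A^{-2}$ and $\alpha\le A^{-1}$. By Lemma 5, $p^k$ and $p^{k+1}$ agree coordinatewise within a factor of two. We call transfer $s$ *long* if $n_s\ge2$. Only long transfers can be cancelled.

### 4.2. Regret analysis

The first lemma is deterministic. Part (c) limits the exposure to the perturbation, and part (d) limits the exposure to drift.

**Lemma 7** *The following hold at every step $k$.*

*(a) Open transfers have distinct donors and satisfy $p^k_{j_s}/\pi_s\in[1/2,2]$. An open long transfer has $y_{s,k}\ge\pi_s/8$.*

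*(b) The vector $p^k+x^k$ is a probability distribution.*

*(c) With $Y_l=\sum_{s<l}y_{s,l}$, we have $\sum_{l\le k}Y_l^2\le4\alpha^2\sum_{s<k}g_s^2$.*

*(d) The sum of $g_s$ over open transfers is at most $b$, where $b=1$ if $B=0$, and otherwise*
$$b=1+\frac{\log(1+KT/B)}{\log(1+1/(8B))}.$$

**Proof** (a) The first claims follow from the cancellation rule, together with Lemma 5 when $k=s+1$. A long transfer has $4\alpha g_s/\pi_s>1$, so $n_s\le8\alpha g_s/\pi_s$.

(b) The coordinates of $x^k$ sum to zero. Expanding the definition of $\zeta^s$ gives, coordinatewise,
$$-2\alpha p^s\le\zeta^s-\alpha\mathbf 1[j_s\in S_s]\chi_{j_s}\le\alpha p^s.\tag{5}$$
An open transfer with $j_s\in S_s$ has $s=k-1$ and withdraws at most $\alpha$. This is covered by the term $\alpha\chi_{j_s}$ of $\zeta^{k-1}$. Any other open transfer withdraws at most $\pi_s/4\le p^k_{j_s}/2$. Hence $p^k+x^k\ge(1-\frac12-4\alpha)p^k\ge0$.

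(c) The installments of a transfer never increase. So for $s'\le s<l$ we have $y_{s',l}\le y_{s',s+1}$, and
$$Y_l^2\le2\sum_{s<l}y_{s,l}\sum_{s'\le s}y_{s',l}\le2\sum_{s<l}y_{s,l}Y_{s+1}.$$
Summing gives $\sum_{l\le k}Y_l^2\le2\alpha\sum_{s<k}g_sY_{s+1}$. The Cauchy–Schwarz inequality completes the proof.

(d) Only transfer $k-1$ can be open without being long. If $B=0$, no transfer is long. Let $B>0$, list the open long transfers as $s_1<\dots<s_m$, and put
$$\Phi_l=\frac B{KT}+\sum_{h\le l}g_{s_h}y_{s_h,k}.$$
Transfers $s_1,\dots,s_{l-1}$ were open at step $s_l$ with the same installments, and $j_{s_l}\notin S_{s_l}$. Therefore $y_{s_l,k}\ge\pi_{s_l}/8\ge\Phi_{l-1}/(8B)$. Since $g_{s_l}\le1$,
$$\Phi_l\ge\Phi_{l-1}\Big(1+\frac{g_{s_l}}{8B}\Big)\ge\Phi_{l-1}\Big(1+\frac1{8B}\Big)^{g_{s_l}}.$$
The donors are distinct and $y_{s_h,k}\le p^k_{j_{s_h}}/2$, so $\Phi_m\le\Phi_0+1$. Taking logarithms proves the claim. ∎

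The statistic $Z$ bounds the regret in every environment.

**Lemma 8** *Given the history before a run of Algorithm 1, the expected regret against any fixed arm over the rounds of that run is at most $4\rho$.*

**Proof** For a round $t$ in step $k$, put $r^t=\ell^t_{i^t}-c_{k-1}$. Let $\omega_t=1$ in a trading round and $\omega_t=-1$ in a learning round. Let $\mathbf E^t$ be expectation given the past and $\ell^t$, before the coin is tossed. Then
$$\mathbf E^t[\omega_tr^t]=\tfrac12\langle x^k,\ell^t\rangle.\tag{6}$$
Take $p^*=(1-1/T)\chi_{i^*}+p^1/T$, so that $D(p^*,p^1)\le K\Lambda/\eta=\rho$. The arm $i^t$ has law $p^k+x^k/2$. Writing $\hat\ell^k$ for the estimate in (3), we get
$$\mathbf E^t[\ell^t_{i^t}]-\langle p^*,\ell^t\rangle=\mathbf E^t\big[2\cdot\mathbf 1[\omega_t=-1]\langle\hat\ell^k,p^k-p^*\rangle+\omega_tr^t\big].$$
By Lemma 5, the expected sum over the run is at most $2\rho+\mathbf E[Z]$, where the final value of $Z$ is at most $\rho+2$. Replacing $p^*$ by $\chi_{i^*}$ costs at most $1$. ∎

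The next proposition describes when a run can halt. It is proved in Appendix B by showing that the earnings of the transfers exceed the variance terms in $Z$.

**Proposition 9** *Each run of Algorithm 1 has a failure event whose probability, given the history before the run, is at most $1/(20\Lambda)$. Suppose the run halts and does not fail. If $B>0$, then for every sequence $u$,*
$$\rho^2=O\Big(K\Lambda\Big[\Big(1+\frac{\eta K}B\Big)Q(u)+b\,V(u)\Big]\Big).\tag{7}$$
*If $B=0$, then $\rho^2=O(K\Lambda V(\ell))$.*

## 5. A Parameter-Free MAB Algorithm

### 5.1. Algorithm description

We interleave runs of Algorithm 1 with a single copy of LB-INF (Ito, 2021, Algorithm 1), which sees only the rounds assigned to it. In such a round $t$, LB-INF has a distribution $q^t$ and a hint vector $m^t\in[0,1]^K$. Define
$$\nu_i^t=(\ell^t_{i^t}-m^t_{i^t})^2(\mathbf 1[i^t=i]-q^t_i)^2,\qquad\Gamma=\sqrt\Lambda\sum_{i=1}^K\sqrt{\textstyle\sum_t\nu^t_i},$$
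where $t$ ranges over its rounds so far. The statistic $\Gamma$ is observable and grows by at most $2\sqrt\Lambda$ per round.

Let $f(\rho)=\rho\log(e+K^2\Lambda/\rho)$. This is an increasing concave bijection of $(0,\infty)$, and $f(\rho)\le\rho+K^2\Lambda$.

**Algorithm 2** Budgeted alternation

**Require:** $K$ and $T$.

For phases $n=0,1,\dots$, set $F_n=2^nA^2K\Lambda$ and do the following, stopping after round $T$.

1. Resume LB-INF and run it while $\Gamma\le F_n$.
2. Run Transfer$(F_n,0)$ until it halts.
3. Put $\rho_n=f^{-1}(F_n)$ and $\beta_n=K^2\Lambda/\rho_n$. Let $\mathcal B_n$ consist of $\beta_n$ and the powers of two in $[1,\beta_n]$. If $\rho_n\ge A^2K\Lambda$, then for each $B\in\mathcal B_n$ in turn, run Transfer$(\rho_n,B)$ until it halts.

### 5.2. Regret analysis

From now on $\Gamma$ denotes its final value. We use three facts from Ito (2021, Proposition 11, Lemma 12 and Proposition 13). First, the expected regret of LB-INF on its own rounds is at most $3\mathbf E[\Gamma]+3K\Lambda$. The other two are
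$$\mathbf E[\Gamma]\le2\sum_{i\ne i^*}\sqrt{\Lambda\textstyle\sum_{t\le T}\Pr[i^t=i]},\tag{8}$$
$$\Gamma^2=O\Big(K\Lambda\Big[K+\sum_{t\le T}(\ell^t_{i^t}-u^t_{i^t})^2+\sum_{t<T}\|u^t-u^{t+1}\|_1\Big]\Big).\tag{9}$$

These facts remain valid on our subsequence, because each round is assigned before its arm is drawn. Proposition 11 allows arbitrary hints, so we may pad the subsequence to length $T$ with zero losses and zero hints. Inequality (8) uses only that $\nu_i^t$ has conditional mean at most $q^t_i(1-q^t_i)$. Inequality (9) holds pathwise, and passing to a subsequence does not increase path length.

Let $\mathcal A_n$ be the event that phase $n$ starts.

**Lemma 10** *Let $J\ge0$ be a random variable such that $\Pr[\mathcal A_{n+1},\,F_n>J]\le\frac14\Pr[\mathcal A_n]$ for all $n$. Then $R^T=O(\mathbf E[J]+K\Lambda)$.*

**Proof** Put $P=\sum_nF_n\Pr[\mathcal A_n]$. This is finite because every completed phase uses at least one round. We have $\rho_n|\mathcal B_n|=O(F_n)$, so by Lemma 8 the runs of Algorithm 1 contribute $O(P)$ to the regret. If $n$ is the last phase, then $\Gamma\le F_n+2\sqrt\Lambda$, so LB-INF also contributes $O(P)$. Finally,
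$$P\le F_0+2\sum_nF_n\Big(\Pr[F_n\le J]+\tfrac14\Pr[\mathcal A_n]\Big)\le F_0+4\mathbf E[J]+P/2.\qquad∎$$

**Proof of Theorem 1** Phase $n+1$ starts only if $\Gamma>F_n$. Lemma 10 with $J=\Gamma$, combined with (8), (9) and Jensen's inequality, proves (iv).

A phase contains at most $3+\log_2K\le5\Lambda$ runs of Algorithm 1. Given $\mathcal A_n$, some run of phase $n$ fails with probability at most $1/4$. So suppose that phase $n+1$ starts and no run of phase $n$ fails. All these runs have halted, and Proposition 9 applies to each. In each part it suffices to find a $J$, not depending on $n$, with $F_n\le J$.

*Part (iii).* The run in line 2 gives $F_n=O(\sqrt{K\Lambda V(\ell)})$. Apply Lemma 10 and Jensen's inequality.

For the remaining parts, note that the runs in line 3 have $\eta K=\beta_n$. Halting forces $\rho_n<2T$, so $\beta_n\ge1/T$. Hence $\log(1+KT/B)=O(\Lambda)$ for all $B\in\mathcal B_n$.

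*Part (ii).* If line 3 is skipped or $\rho_n<\theta K^2\Lambda$, then $\rho_n=O(\theta K^2\Lambda)$. Otherwise take $B=\beta_n\le1/\theta$. Then $b=O(\log_\theta T)$, and (7) gives
$$\rho_n^2=O\big(K\Lambda(Q(u)+V(u)\log_\theta T)\big).$$
Since $F_n\le\rho_n+K^2\Lambda$, Lemma 10 and Jensen's inequality prove (ii).

*Part (i).* We claim that $\rho_n=O(H(Q(u),V(u)))$. This is immediate if line 3 is skipped. If $\beta_n<1$, it follows from (7) with $B=\beta_n$ and $b=O(\Lambda)$.

If $\beta_n\ge1$, then $b=O(B\Lambda)$ for all $B\in\mathcal B_n$. Choose $B$ within a factor of two of the point of $[1,\beta_n]$ closest to $\sqrt{\beta_nQ(u)/(\Lambda V(u))}$, taking $B=\beta_n$ if $V(u)=0$. Then
$$\frac{\beta_n}BQ(u)+B\Lambda V(u)=O\Big(Q(u)+\Lambda V(u)+\sqrt{\beta_n\Lambda Q(u)V(u)}\Big).$$
Since $\beta_n\Lambda=(K\Lambda)^2/\rho_n$, inequality (7) becomes
$$\rho_n^2=O\Big(K\Lambda\big(Q(u)+\Lambda V(u)\big)+(K\Lambda)^2\sqrt{Q(u)V(u)/\rho_n}\Big),$$
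which proves the claim.

It follows that $F_n=O(f(H(Q(u),V(u))))$. The function $f\circ H$ is jointly concave, so Lemma 10 and Jensen's inequality prove (i). ∎

**Proof of Corollary 2** By the Cauchy–Schwarz inequality and the assumption, the sum in (1) is at most $\sqrt{D(R^T+C)}$. Also $K\Lambda\le2D$. Solving $R^T=O(\sqrt{D(R^T+C)}+D)$ gives the claim. ∎

### 5.3. Extension to the optimal first-order bound

The proof of Theorem 3.1 in Zhang (2026b) shows that the algorithm of that paper has regret $O(\mathbf E[\Gamma'])$. Here $\Gamma'=\sqrt{K(K+L)}$, and $L$ is the loss that the algorithm incurs. Padding with zero losses extends this to our subsequences.

In line 1 of Algorithm 2, give each round to whichever of that algorithm and LB-INF has the smaller statistic, and use $\min\{\Gamma,\Gamma'\}$ in place of $\Gamma$. The two statistics always differ by $O(K\Lambda)$, so Lemma 10 and Theorem 1 still hold. Taking $J=\Gamma'$ also gives $R^T=O(\sqrt{K(L^*+R^T)}+K\Lambda)$, and hence $R^T=O(\sqrt{KL^*}+K\Lambda)$.

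## 6. Conclusion

Against adaptive adversaries, the minimax regret under perturbation $Q$ and max-norm drift $V$ is $\tilde\Theta(\sqrt{K(Q+V)}+(K^4QV)^{1/5}+K)$ for $T\ge\max\{K,Q,KV\}$. This rate is attainable without knowing $Q$ or $V$, together with logarithmic stochastic regret. The exact logarithmic factors remain open. We have also not extended Corollary 2 to multiple optimal arms.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Banerjee, A. Bhatt, and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. In *NeurIPS*, 2020.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. In *COLT*, 2012.

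S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. In *COLT*, 2019.

S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NeurIPS*, 2016.

S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *COLT*, 2021.

S. Ito, T. Tsuchiya, and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. In *COLT*, 2022.

T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. arXiv:2302.13534, 2023.

Q. Nguyen, S. Ito, J. Komiyama, and N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. arXiv:2502.08143, 2025.

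C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

M. Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026a.

M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026b.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22(28), 2021.

## Appendix A. Proofs of Lemmas 5 and 6

**Proof of Lemma 5** The optimality condition for (3) is
$$p_i-p_i^+=\eta p_ip_i^+(\hat\ell_i-\mu)\tag{10}$$
for some scalar $\mu$. Summing over $i$ gives $\mu=rp_j^+/\sum_ip_ip_i^+$, which lies between $0$ and $\hat\ell_j$. Hence $p_j/p_j^+=1+\vartheta\eta r$ for some $\vartheta\in[0,1]$, and
$$\langle\hat\ell,p-p^+\rangle=r(1-p_j^+/p_j)\le2\eta r^2.$$
The three-point identity gives $\langle\hat\ell,p^+-p^*\rangle\le D(p^*,p)-D(p^*,p^+)$. Adding the two inequalities proves the first claim.

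We have $\log^2z\le(z-1)^2/z$ for $z>0$. By (10),
$$\sum_i\log^2\frac{p_i^+}{p_i}\le\sum_i\frac{(p_i-p_i^+)^2}{p_ip_i^+}=\eta\langle\hat\ell,p-p^+\rangle\le2\eta^2,$$
which proves the second claim.

It follows that $|\mu|\le2p_j/\sum_ip_i^2$, so $\mathbf E|\mu|\le2$. Also $\mathbf E|\hat\ell_i|\le1$. The third claim now follows from
$$|\log(p_i^+/p_i)|\le\eta\sqrt{p_ip_i^+}\,|\hat\ell_i-\mu|\le2\eta p_i(|\hat\ell_i|+|\mu|).\qquad∎$$

**Proof of Lemma 6** For (a), let $M_n=\sum_{t\le n}(X_t-\lambda\mathbf E_tX_t^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\lambda M_n}$ is a supermartingale. Ville's inequality gives $\Pr[\sup_{n\ge0}M_n>z]\le e^{-\lambda z}$, so $\mathbf E[\sup_{n\ge0}M_n]\le1/\lambda$.

For (b), apply (a) to $\pm(X_t-\mathbf E_tX_t)$ with $\lambda=1/(2a)$. The conditional variance is at most $a\mathbf E_tX_t$. ∎

## Appendix B. Proof of Proposition 9

Condition on the history before the run. Fix any time during the run, and let $N$ be the number of learning rounds completed. Sums over $k$ and $s$ run up to $N$. Let $\mathbf E_k$ be conditional expectation just before $j_k$ is drawn, given the loss vector and the coin of that round. Until the last paragraph, hidden constants do not depend on $A$. No $O^*$ variable will depend on $u$.

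Abbreviate $Q=Q(u)$ and $V=V(u)$. If $B=0$, take $u=\ell$, so that $Q=0$, and read $Q/B$ as $0$. Let $\ell^{(k)}$ and $u^{(k)}$ be the vectors of the $k$-th learning round, and put
$$\sigma_k=\|\ell^{(k)}-u^{(k)}\|_\infty,\qquad\delta_k=\|u^{(k)}-u^{(k-1)}\|_\infty,\qquad d_k=\|\ell^{(k)}-\ell^{(k-1)}\|_\infty,$$
with $\delta_1=d_1=0$. Then $\sum\sigma_k^2\le Q$ and $\sum\delta_k\le V$. For $k\ge2$ we have $d_k\le\sigma_{k-1}+\sigma_k+\delta_k$, so $\sum d_k^2\le6Q+3V$.

Finally, put $\Sigma=\sum g_k^2$ and $w_k=\mathbf E_kr_k^2$. By construction, $\sum G_k\le\alpha\Sigma$.

**Step 1: positive differences control all differences.** Define
$$a_k=\sum_ip_i^k(\ell_i^{(k)}-c_k)^2,\qquad a_k^+=\sum_ip_i^k(\ell_i^{(k)}-c_k)_+^2.$$
Since $c_k=\ell^{(k)}_{j_k}$ with $j_k\sim p^k$, symmetry gives $\mathbf E_ka_k=2\mathbf E_ka_k^+$. Two applications of Lemma 6(b) yield $\sum_{k<N}a_k\le8\sum_{k<N}a_k^++O^*(1)$.

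Consecutive distributions agree within a factor of two, so for $k\ge2$,
$$w_k\le4a_{k-1}+2d_k^2,\qquad a_{k-1}^+\le4\mathbf E_kg_k^2+4d_k^2.$$
Combining these bounds, and applying Lemma 6(b) to $g_k^2$ and to $r_k^2$, gives
$$\sum w_k+\sum r_k^2\le O(\Sigma+Q+V)+O^*(1).\tag{11}$$

**Step 2: cancellations lose little.** For a long transfer $s$ that is open at step $k$, put
$$\phi_{s,k}=\mathbf 1[j_k=j_s]+2\,|\log(p^{k+1}_{j_s}/p^k_{j_s})|.$$
If $s$ is cancelled in step $k$, then $\sum_{l=s+1}^k\phi_{s,l}\ge1$. Indeed, either $j_k=j_s$, or the absolute logarithms sum to at least $\log2-2\eta\ge1/2$.

Let $U_k=\sum_sg_s^2\phi_{s,k}$, summed over the long transfers open at step $k$. Their donors are distinct, so $U_k\le1+4\eta K\le K$. Lemmas 5 and 7(a) give
$$\mathbf E_k\phi_{s,k}\le2p^k_{j_s}\le4\pi_s\le32y_{s,k}.$$
Hence $\mathbf E_kU_k\le32G_k$, and $\sum U_k\le64\sum G_k+O^*(K)$.

Each transfer $s\le N$ has been paid in full, has been cancelled, or is one of at most $K$ transfers open at step $N+1$. A fully paid transfer contributes $\alpha g_s^2$ to $\sum G_k$. Thus $\alpha\Sigma\le\sum G_k+\alpha\sum U_k+\alpha K$. Since $\alpha\le1/64$,
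$$\sum G_k\ge\frac\alpha2\Sigma-O^*(K).\tag{12}$$

**Step 3: the cost of deferral.** For a transfer $s$ open at step $k$, write
$$\ell^{(k)}_{j_{s-1}}-\ell^{(k)}_{j_s}=-g_s+\xi_{s,k}.$$
Since $g_s=c_s-c_{s-1}$,
$$|\xi_{s,k}|\le d_s+2\|\ell^{(k)}-\ell^{(s)}\|_\infty\le d_s+2\sigma_s+2\sigma_k+2\sum_{l=s+1}^k\delta_l.$$
Put $\Xi=\sum_{s<k}y_{s,k}|\xi_{s,k}|$, summed over both indices. A transfer open at step $k$ was open at every step $l\in(s,k]$. Therefore
$$\Xi\le\alpha\sum_sg_s(d_s+2\sigma_s)+2\sum_kY_k\sigma_k+2\alpha\sum_{l\le N}\delta_l\sum_{s\text{ open at }l}g_s.$$
The Cauchy–Schwarz inequality and Lemma 7(c,d) give
$$\Xi\le O(\alpha)\big(\sqrt{\Sigma(Q+V)}+bV\big).\tag{13}$$

**Step 4: the cost of insurance.** The variable $\langle\zeta^k,\ell^{(k)}\rangle$ has conditional mean zero and absolute value at most $2\alpha$. Its conditional variance is at most $\alpha^2\operatorname{Var}_{i\sim p^k}(\ell^{(k)}_i)\le\alpha^2w_k$. By Lemma 6(a) with $\lambda=1$,
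$$\sum_{k<N}\langle\zeta^k,\ell^{(k)}\rangle\le\alpha^2\sum w_k+O^*(1).$$

Put $z_k=\mathbf 1[j_k\in S_k]+p^k(S_k)\le2$. Then $\|\zeta^k\|_1\le2\alpha z_k$, so
$$\sum_{k\ge2}\langle\zeta^{k-1},\ell^{(k)}-\ell^{(k-1)}\rangle\le4\alpha\sqrt{Q\textstyle\sum z_k^2}+4\alpha V.$$
If $B=0$, the square root vanishes. If $B>0$, definition (4) gives $\sum p^k(S_k)\le\alpha K\Sigma/B+1$. Lemma 6(b) then gives $\sum z_k^2\le O(\alpha K\Sigma/B)+O^*(1)$.

Set $M=(1+\alpha K/B)Q+bV$. Using $\sqrt{Qz}\le Q+z$ for the $O^*(1)$ term, we obtain in both cases
$$\sum\langle\zeta^{k-1},\ell^{(k)}\rangle\le\alpha^2\sum w_k+O(\alpha)\big(\sqrt{\Sigma M}+M\big)+O^*(1).\tag{14}$$

**Step 5: from trading rounds to learning rounds.** We use the notation of the proof of Lemma 8. For a round $t$ in step $k$, let
$$W_t=\mathbf E^t[(r^t)^2],\qquad X_t=\omega_tr^t-\mathbf 1[\omega_t=-1]\langle x^k,\ell^t\rangle.$$
Then
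$$Z=\sum_tX_t+\sum_k\big(\langle x^k,\ell^{(k)}\rangle+4\eta r_k^2\big).\tag{15}$$
By (6), $\mathbf E^tX_t=0$ and $\langle x^k,\ell^t\rangle^2\le4W_t$, so $\mathbf E^tX_t^2\le6W_t$. Also $|X_t|\le2$.

Put $\lambda=\sqrt A\,\eta=\alpha/\sqrt A$. Apply Lemma 6(a) to $X_t$, and Lemma 6(b) to $\mathbf 1[\omega_t=-1]W_t$. This gives
$$\sum_tX_t\le24\lambda\sum_{t:\,\omega_t=-1}W_t+O^*(1/\lambda).$$

In the $k$-th learning round, $W_t=w_k+\frac12\langle x^k,h\rangle$, where $h_i=(\ell^{(k)}_i-c_{k-1})^2$. By (5), $\langle\zeta^{k-1},h\rangle\le\alpha d_k^2+2\alpha w_k$. For an open transfer $s$, we have $h_{j_{s-1}}-h_{j_s}\le2(g_s+|\xi_{s,k}|)$. Hence
$$\sum_tX_t\le24\lambda\Big(2\sum w_k+\sum d_k^2+\alpha\Sigma+\Xi\Big)+O^*(1/\lambda).\tag{16}$$

**Step 6: conclusion.** By (4),
$$\sum\langle x^k,\ell^{(k)}\rangle\le\sum\langle\zeta^{k-1},\ell^{(k)}\rangle-\sum G_k+\Xi.$$
Substitute this, (11)–(14) and (16) into (15). Since $\max\{\eta,\alpha^2\}\le\lambda\le\alpha$ and $Q+V\le M$,
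$$Z\le-\Big(\frac\alpha2-O(\lambda)\Big)\Sigma+O(\alpha)\big(\sqrt{\Sigma M}+M\big)+O^*(K+1/\lambda).$$
For large $A$, the coefficient of $\Sigma$ is at most $-\alpha/4$. Maximizing over $\Sigma\ge0$ gives, at all times and for all $u$ under consideration,
$$Z\le O(\alpha M)+O^*(K+1/\lambda).$$

Say that the run *fails* if the $O^*$ variable here exceeds $\rho/2$. We have
$$\frac{K+1/\lambda}\rho\le\frac1{A^2\Lambda}+\frac1{\sqrt A\,K\Lambda}.$$
By Markov's inequality, the failure probability is at most $1/(20\Lambda)$ for large $A$.

Now fix such an $A$. If the run halts without failing, then $\rho=O(\alpha M)$. Substituting $\alpha=A\eta=AK\Lambda/\rho$ proves both claims. ∎

## Appendix C. Proof of Theorem 3

**The terms $K$ and $\sqrt{K(Q+V)}$.** Take a constant loss vector with a zero in a uniformly random coordinate and ones elsewhere. With $u=\ell$ we have $Q(u)=V(u)=0$. For some position of the zero, the regret is at least $(K-1)/2$.

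Let $m=\lfloor\max\{Q,V\}\rfloor$. If $m<K$, then $\sqrt{K(Q+V)}=O(K)$. If $m\ge K$, Theorem 5.1 of Auer et al. (2002) gives an $m$-round instance with regret at least $\sqrt{Km}/20$. Append zero losses, and take $u=0$ if $Q\ge V$ and $u=\ell$ otherwise.

It remains to prove $R^T=\Omega(\varrho)$ for $\varrho=(K^4QV)^{1/5}$, under the assumption
$$\varrho\ge8\big(\sqrt{K(Q+V)}+K\big).$$

**Parameters.** The assumption gives $KQ,KV\le\varrho^2/64$. Together with $\varrho^5=K^4QV$, this yields $V\ge64(\varrho/K)^3\ge1$ and $K^2/\varrho\ge4096$. Set
$$M=\lfloor V\rfloor,\qquad n=\Big\lfloor\frac{K^2}{256\varrho}\Big\rfloor,\qquad T_0=nM,\qquad\varepsilon=\sqrt{Q/T_0}.$$
Then $T_0\le KV\le T$. Each floor loses at most a factor of two, so
$$\frac{\varrho^2}{32K}\le\varepsilon T_0=\sqrt{QT_0}\le\frac{\varrho^2}{16K}.\tag{17}$$
In particular, $\varepsilon=Q/(\varepsilon T_0)\le1/2$ and $\varepsilon T_0\ge2K$. Put
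$$N_0=\lceil4T_0/K\rceil\le5T_0/K,\qquad\Delta=\tfrac14\sqrt{\varepsilon/N_0}\le\varepsilon.$$

**The adversary.** Fix an arm $i^*$, and split the first $T_0$ rounds into $M$ periods of length $n$. A period is *active* if $i^*$ was pulled in fewer than $N_0$ earlier periods.

At the start of an active period, draw independent Bernoulli variables $u_i$, with mean $\varepsilon$ for $i\ne i^*$ and mean $\varepsilon-\Delta$ for $i^*$. Throughout the period set $u^t=(u_i)_i$ and
$$\ell_i^t=\begin{cases}u_i&\text{if }i\text{ has not been pulled earlier in this period},\\ \max\{u_i,\varepsilon\}&\text{otherwise.}\end{cases}$$
In all other rounds set $\ell^t=u^t=0$. Then $Q(u)\le T_0\varepsilon^2=Q$ and $V(u)\le M\le V$.

In an active period, every pull has expected loss at least $\varepsilon$ given the player's observations. The only exception is the first pull of $i^*$ in that period, which has expected loss $\varepsilon-\Delta$. Moreover, $\ell^t_{i^*}$ exceeds $u_{i^*}$ by at most $\varepsilon$, and only in periods in which $i^*$ is pulled. At most $N_0$ active periods are of this kind. Therefore
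$$R^T\ge\Delta n\,\mathbf E[\#\text{ active periods}]-\Delta N_0-\varepsilon nN_0.\tag{18}$$

**Choice of $i^*$.** Consider the null environment in which all means equal $\varepsilon$ and all periods are active. Choose $i^*$ whose expected number of pulls in the first $T_0$ rounds of this environment is at most $T_0/K$. Let $\mathcal N$ be the event that $i^*$ is pulled in at least $N_0$ periods. By Markov's inequality, $\mathcal N$ has null probability at most $1/4$.

Generate the values of $u_{i^*}$ seen by the player from a list of $N_0$ independent Bernoulli variables. In both environments, the indicator of $\mathcal N$ is the same function of this list, the other arms' variables and the player's randomness. Only the law of the list differs. The Kullback–Leibler divergence of its law under the adversary from its null law is at most
$$\frac{N_0\Delta^2}{\varepsilon(1-\varepsilon)}\le\frac18.$$
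By Pinsker's inequality, $\mathcal N$ has probability at most $1/2$ under the adversary. So all periods are active with probability at least $1/2$.

Substituting this into (18) and using (17),
$$R^T\ge\frac{\Delta T_0}2-2\varepsilon nN_0\ge\frac18\sqrt{\frac{K\varepsilon T_0}5}-\frac{10\,n\,\varepsilon T_0}K\ge\frac\varrho{102}-\frac\varrho{400}\ge\frac\varrho{140}.\qquad∎$$
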